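# Stochastic Scaffold Has a Phase Transition: The Exact Threshold for Ergodicity and Variance Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov chain theory of Scaffold rests on two properties: the iterates converge to a unique stationary distribution, and their stationary variance is inversely proportional to the number $N$ of clients. We determine where these properties end. With step size $\gamma$, $H\ge2$ local steps and smoothness constant $L$, both hold for every strongly convex problem when
$$\gamma L+\frac{(\gamma L)^2(H^2-1)}{24}<2 .$$
Both fail, on sufficiently ill-conditioned problems, as soon as the left side exceeds $2$. For large $H$ the boundary is $\gamma HL=4\sqrt3$. Beyond it, Scaffold with additive Gaussian noise can have several stationary distributions. With isotropic noise, its variance can remain that of a single client as $N\to\infty$, while its mixing time grows exponentially in $N$. Its global iterates can even follow any prescribed smooth dynamical system. As a consequence, no tuning of Scaffold reaches stationarity at an accelerated rate.

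## 1 Introduction

We consider $N$ clients who jointly solve
$$\theta^\star=\arg\min_{\theta\in\mathbb R^d}\ \frac1N\sum_{c=1}^N f_c(\theta),\qquad f_c(\theta)=\mathbb E\big[F_c^{Z}(\theta)\big],\tag{1}$$
where each client $c$ draws samples $Z$ from its own distribution. In FedAvg (McMahan et al., 2017), clients take $H$ stochastic gradient steps of size $\gamma$ between two averaging rounds. Scaffold (Karimireddy et al., 2020) adds control variates, which keep the clients from drifting toward their own minimizers.

Mangold et al. (2025a) analyzed Scaffold as a Markov chain. For $\mu$-strongly convex, $L$-smooth objectives and $\gamma H(L+\mu)\le1$, they proved that the chain has a unique stationary distribution. Under further conditions, they showed that its covariance is of order $\gamma/N$, up to higher-order terms.

In this range, convergence takes of order $\kappa=L/\mu$ rounds. ProxSkip (Mishchenko et al., 2022), a variant with a random number of local steps, needs only $\sqrt\kappa$ rounds, and it operates at $\gamma HL\approx\sqrt\kappa$. Mangold et al. (2025a) asked whether Scaffold can combine this acceleration with the speed-up in $N$. Behind that question lies a more basic one: *does the Markov chain picture survive when clients do more local work?*

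We show that it survives up to an explicit threshold and no further. Define the critical step and the *load* by
$$s_H=\frac{4}{1+\sqrt{(H^2+2)/3}},\qquad \lambda=\frac{\gamma L}{s_H}.\tag{2}$$
The number $s_H$ is the positive root of $s+s^2(H^2-1)/24=2$. We have $s_1=2$, the stability limit of gradient descent, and $Hs_H$ increases to $4\sqrt3\approx6.93$. With $\gamma=1/L$, four local steps give $\lambda<1$ and six give $\lambda>1$.

Our contributions are the following.

- **Below the threshold, the variance speed-up never saturates.** If $\lambda<1$, the chain contracts at a rate independent of $N$. Its stationary variance is $O(\gamma\sigma^2/(N\mu))$ for every $N$, where $\sigma^2$ is the gradient variance at $\theta^\star$. This bound involves no dimension factor, third derivative or heterogeneity measure.
- **Above the threshold, ergodicity and speed-up both fail.** For every $\lambda>1$, there are strongly convex problems with at least three stationary distributions. There are others, with isotropic noise, whose variance stays of order $\gamma\sigma^2/\mu$ and whose mixing time is $e^{\Omega(N)}$.
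- **Above the threshold, any dynamics can occur.** With many clients, the global iterates can track an arbitrary smooth vector field, including one with limit cycles or chaos.
- **Convergence to stationarity cannot be accelerated.** The best worst-case relaxation time over all $(\gamma,H)$ is $\Theta(\kappa)$ rounds. ProxSkip needs only $O(\sqrt\kappa)$.

| | Range | Stationary distribution | Stationary variance |
|---|---|---|---|
| Mangold et al. (2025a) | $\gamma H(L+\mu)\le1$, $\gamma L\le\frac12$ | unique | $O(\gamma/N)$ plus $N$-independent terms¹ |
| Theorems 4.2, 4.4 | $\lambda<1$ | unique | $O(\gamma\sigma^2/(N\mu))$ |
| Theorems 5.3, 5.5 | $\lambda>1$, worst case | not unique, or mixing time $e^{\Omega(N)}$ | $\Omega(\gamma\sigma^2/\mu)$ |

¹ Under extra conditions. Their bound is on the second moment around $\theta^\star$, so it includes the bias.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{Var}(\theta)=\mathbb E\|\theta-\mathbb E\theta\|^2$. For a family $z=(z_c)_{c\le N}$, we set $\bar z=\frac1N\sum_cz_c$ and $|z|^2=\frac1N\sum_c\|z_c\|^2$. For arrays indexed by clients $c$ and local steps $0\le h<H$, we set
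$$[x,g]=\frac1{NH}\sum_{c,h}\langle x_{c,h},g_{c,h}\rangle,\qquad [x]^2=[x,x].$$
Throughout, $\tau=\gamma H$.

## 2 Assumptions and the Scaffold Chain

**Assumptions.** We call a problem *admissible* for $(\mu,L,\sigma)$ if the following hold.

**A1 (Convexity and smoothness).** Every $F_c^Z$ is $C^2$, with $0\preceq\nabla^2F_c^Z\preceq L\,\mathrm{Id}$. Every $f_c$ is $\mu$-strongly convex, and $\nabla f_c=\mathbb E\nabla F_c^Z$.

**A2 (Variance at the solution).** For every $c$, $\mathbb E\|\nabla F_c^Z(\theta^\star)-\nabla f_c(\theta^\star)\|^2\le\sigma^2$, where $\sigma>0$.

**Scaffold.** A round starts from a global parameter $\theta$ and control variates with $\sum_c\xi_c=0$. Each client sets $\theta_{c,0}=\theta$ and, with fresh independent samples, computes
$$\theta_{c,h+1}=\theta_{c,h}-\gamma\big(\nabla F_c^{Z_{c,h}}(\theta_{c,h})+\xi_c\big),\qquad 0\le h<H .$$
The round ends with
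$$\theta^+=\frac1N\sum_c\theta_{c,H},\qquad \xi_c^+=\xi_c+\frac{\theta_{c,H}-\theta^+}{\tau}.$$
This is the algorithm studied by Mangold et al. (2025a). All clients participate and there is no server step size.

**The state.** We encode the state as $z_c=\theta+u_c$, where $u_c=\tau\xi_c$. Then
$$\theta=\bar z,\qquad u_c=z_c-\bar z,\qquad z_c^+=\theta_{c,H}+u_c .\tag{3}$$
Given $z$, the vector $z_c^+$ depends only on the samples of client $c$. The states $z^t$ form a Markov chain on $\mathbb R^{Nd}$, whose kernel we denote by $K$.

## 3 Related Work

**Control variates.** Mishchenko et al. (2022) and Hu and Huang (2023) obtained accelerated communication for ProxSkip, and Guo et al. (2023) proved linear speed-up for it with smaller steps. Mangold and Moulines (2025) allow any number of local steps for Scaffold on quadratics. Luo et al. (2025) and Tovmasyan et al. (2026) study Scaffold under Hessian similarity, and Khandelwal et al. (2026) study its behavior at the edge of stability.

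**Stationary distributions.** Dieuleveut et al. (2020) analyzed constant-step SGD through its stationary distribution. This approach was extended to FedAvg, Scaffold and decentralized SGD (Mangold et al., 2025b,a; Versini et al., 2026). Tang and Peng (2026a,b) refined the bias and long-run covariance of Scaffold. For nonlinear problems they assume a common objective, up to linear terms, and small steps. To our knowledge, no earlier work exhibits a failure of ergodicity for Scaffold on strongly convex problems with bounded moments, or locates its onset.

**Origins of the techniques.** Lemma 4.1 starts from the shifted local iterates of Mangold et al. (2025a). It is a dissipation inequality in the spirit of Lessard et al. (2016). Tang and Peng (2026b) also obtain factors $1/N$ by replacing a single sample.

Lower bounds for subgradient methods often use extra coordinates to make one function act differently at different steps (Harvey et al., 2019). Here, independent Gaussian noise has to supply the step counter. Non-uniqueness caused by an unstable invariant subspace appears in Coti Zelati and Hairer (2021). Our metastability proof compares transition costs as in Freidlin and Wentzell (2012), and the outcome resembles the mean-field transition of Dawson (1983), which uses a double-well potential. Theorem 5.4 is a universality statement of the kind Smale (1976) proved for competing species.

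## 4 Ergodicity and Speed-Up Below the Threshold

### 4.1 Convergence of the Iterates

We equip the state space with the norm
$$\|z\|_\omega^2=\|\bar z\|^2+\omega\,|u|^2,\qquad \omega=\frac12+\frac{\sqrt{(H^2+2)/3}}{2H}\in\big(\tfrac12,1\big].$$
Let $W_2$ be the corresponding Wasserstein distance. The constant $s_H$ comes from the following algebraic inequality.

**Lemma 4.1.** *Let $z\in\mathbb R^{Nd}$ and $u_c=z_c-\bar z$, and let $g_{c,h}\in\mathbb R^d$ be arbitrary. Define*
$$x_{c,0}=\bar z,\qquad x_{c,h+1}=x_{c,h}-\gamma g_{c,h}-\frac{u_c}{H},\qquad z_c^+=x_{c,H}+u_c .\tag{4}$$
*Then*
$$\|z^+\|_\omega^2\le\|z\|_\omega^2-2\tau\Big([x,g]-\frac{\gamma}{s_H}[g]^2\Big).$$

The proof is in Appendix B.1. For the difference of two runs that share their samples, A1 gives $[g]^2\le L[x,g]$. The last bracket is then at least $(1-\lambda)[x,g]$, which leads to our first theorem.

**Theorem 4.2.** *Assume A1, A2 and $\lambda<1$. Let $r=(1-\lambda)\gamma H\mu/80$. Then $K$ has a unique stationary distribution $\pi$, and $\pi$ has a finite second moment. For every initial law $\pi_{\rm init}$ with a finite second moment,*
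$$W_2^2(\pi_{\rm init}K^t,\pi)\le(1-r)^t\,W_2^2(\pi_{\rm init},\pi).$$

The proof is in Appendix B.2.

### 4.2 Variance of the Global Iterates

Contraction alone only shows that changing one client's state by $e$ moves the global parameter by $O(\|e\|/\sqrt N)$. This is too weak to give a speed-up. The true influence is of order $1/N$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.2, consider two runs with the same samples. Suppose that their initial states differ in a single coordinate $z_c$, by a vector $e$. Then*
$$\mathbb E\|\theta^t-\theta'^{\,t}\|^2\le\frac{35^2}{(1-\lambda)^2N^2}\,(1-r)^t\,\|e\|^2 .$$

**Theorem 4.4.** *Assume A1, A2 and $\lambda<1$. There is a universal constant $C$ such that, for all $N$ and $d$,*
$$\operatorname{Var}_\pi(\theta)\le\frac{C}{(1-\lambda)^5}\,\frac{\gamma\sigma^2}{N\mu}.$$

Both statements are proved in Appendix B.3. They need neither the third-derivative bound nor the condition on Hessian heterogeneity in Mangold et al. (2025a, Theorem 4.8). In particular, below the threshold, any saturation of the mean squared error as $N$ grows is due entirely to bias.

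## 5 The Behavior of Scaffold Above the Threshold

### 5.1 How Convex Losses Create Negative Curvature

The near-equality cases of Lemma 4.1 are local paths that leave the global parameter along a parabola and return to it. The next lemma realizes such a path.

**Lemma 5.1.** *Let $H\ge2$, $s>0$ and $\ell=Hs$. Define*
$$y_h=\frac{h(H-h)}{H^2},\qquad \bar y=\frac{H^2-1}{6H^2},\qquad v=-\frac{\ell\bar y}{2},\qquad b_h=y_h+\frac{H(y_{h+1}-y_h)+v}{\ell}.$$
*Then $y_0=y_H=0$, $\frac1H\sum_{h<H}y_h=\bar y$, and $y_{h+1}=y_h-\frac1H\big(\ell(y_h-b_h)+v\big)$. Moreover,*
$$\frac1H\sum_{h<H}\ell\, b_h(b_h-y_h)=-\nu,\qquad\text{where}\quad \nu=\frac{\bar y}{\ell}\Big(s+\frac{s^2(H^2-1)}{24}-2\Big).\tag{5}$$

To interpret this, suppose that two clients see the convex losses $\frac\ell2(Y\mp b_hX)^2$ at local step $h$, and that $X$ moves slowly. Once the control variates have adapted, the local paths are $Y_h=\pm y_hX$. By (5), the average gradient in $X$ is then $-\nu X$. The server therefore sees *negative* curvature precisely when $s>s_H$.

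If clients read their data in a fixed order, instead of sampling it, this already causes divergence.

**Proposition 5.2.** *Let $H\ge2$ and $\lambda>1$. There is a problem in $\mathbb R^2$ with two clients, each holding $H$ least-squares losses that are $L$-smooth and vanish at $0$, with the following property. If each client reads its losses in the same order in every round, the linear map $z\mapsto z^+$ has an eigenvalue larger than $1$.*

Both statements are proved in Appendix C.1.

With independent samples, the loss cannot depend on $h$. However, the noise accumulated since the last synchronization reveals $h$, because in high dimension its squared norm concentrates around an increasing function of $h$. We build fixed strongly convex functions that read this clock.

### 5.2 Several Stationary Distributions

We call an admissible problem a *two-type Gaussian problem* if:

- $N$ is even, half of the clients hold a function $f_+$, and the others hold $f_-$;
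- $f_\pm$ are $C^\infty$, with bounded derivatives of every order at least $2$;
- each stochastic gradient is the exact gradient plus a centered Gaussian vector, with the same covariance for all clients.

The problem is *isotropic* if this covariance is a positive multiple of the identity. Two-type Gaussian problems satisfy all the regularity and moment assumptions of Mangold et al. (2025a).

The following theorems hold for every $\sigma>0$ and all parameters such that
$$H\ge2,\qquad \lambda\ge\lambda_0,\qquad \gamma H\mu\le c_\star .\tag{S}$$
Here $\lambda_0>1$ is arbitrary and $c_\star>0$ is provided by the theorem. For large $\kappa$, condition (S) covers the accelerated tuning $\gamma H=1/\sqrt{\mu L}$, however small $\gamma\le1/L$ is.

**Theorem 5.3.** *For every $\lambda_0>1$ there are $c_\star>0$ and a dimension $d$ with the following property. Under (S), for every even $N$, there is a two-type Gaussian problem in $\mathbb R^d$ such that:*

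1. *all local objectives are minimized at $\theta^\star=0$;*
2. *Scaffold has three stationary distributions $\pi_-,\pi_0,\pi_+$ with finite second moments, and the first coordinate $\theta_{(1)}$ of the global parameter satisfies*
$$\pi_0(\theta_{(1)}=0)=1,\qquad \pm\,\mathbb E_{\pi_\pm}[\theta_{(1)}]\ge c_\star\,\sigma\sqrt{\gamma/\mu}.$$

The proof, in Appendix D.1, also shows that the sign of an arbitrarily small initial displacement from $\theta^\star$ along this coordinate is never forgotten.

### 5.3 Arbitrary Dynamics with Many Clients

Bistability is one instance of a general phenomenon.

**Theorem 5.4.** *Let $\lambda_0>1$ and $\varepsilon>0$, and let $V:\mathbb R^k\to\mathbb R^k$ be any $C^\infty$ vector field. There are positive constants $c_1,c_2,c_\star,C_\star$ and a dimension $d$ such that, under (S), some isotropic two-type Gaussian problem, with $f_\pm$ and noise independent of $N$, has the following property.*

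*Let $R=c_1\sigma\sqrt{\gamma/\mu}$ and $\mathfrak h=c_2\gamma H\mu$. Let $X^t$ be the first $k$ coordinates of $\theta^t/R$. Start with $\|X^0\|\le1$, and with all other coordinates and all control variates equal to zero. Then, for all even $N\ge C_\star$ and all $t\ge C_\star$,*
$$\mathbb P\Big(\|X^t\|\le1\ \text{ and }\ \big\|X^{t+1}-X^t-\mathfrak h\,V(X^t)\big\|>\varepsilon\,\mathfrak h\Big)\le C_\star\,e^{-c_\star\gamma H\mu N}.$$

The proof is in Appendix D.2. Thus, while it stays in the unit ball, $X^t$ is an approximate Euler scheme for $\dot X=V(X)$, over a number of rounds exponential in $N$. The field $V$ need not be a gradient. The scale $R$ is that of the fluctuations of SGD run by a single client on a $\mu$-strongly convex problem.

### 5.4 Loss of Speed-Up and of Acceleration

Isotropic noise restores uniqueness of the stationary distribution. It does not restore the quantitative conclusions of Section 4.

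**Theorem 5.5.** *For every $\lambda_0>1$ there are $c_\star>0$ and a dimension $d$ such that, under (S), some isotropic two-type Gaussian problem, with $f_\pm$ and noise independent of $N$, has the following properties. Both $f_\pm$ are minimized at $0$. For every even $N$, Scaffold has a unique stationary distribution $\pi$, with a finite second moment. For all large even $N$:*

1. *$\operatorname{Var}_\pi(\theta)\ge c_\star\,\gamma\sigma^2/\mu$;*
2. *some initial law $\pi_{\rm init}\le3\pi$ satisfies $\|\pi_{\rm init}K^t-\pi\|_{\rm TV}\ge\frac13$ for all $t\le e^{c_\star N}$.*

The proof is in Appendix D.3.

Finally, define the *relaxation time* $T_{\rm rel}(\gamma,H)\in[0,\infty]$ as the infimum of the numbers $T>0$ such that
$$W_2(\delta_zK^t,\delta_{z'}K^t)=O(e^{-t/T})\quad\text{as }t\to\infty,$$
for every admissible problem and all states $z,z'$. The implicit constant may depend on the problem and on the states.

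**Corollary 5.6.** *For $\kappa\ge4$, we have $\inf_{\gamma,H}T_{\rm rel}(\gamma,H)=\Theta(\kappa)$.*

The proof is in Appendix D.4. There we also check that ProxSkip forgets its initialization within $O(\sqrt\kappa)$ expected communications. For convergence in distribution, a fixed number of local steps therefore cannot replace a random one.

**Remark 5.7 (Scope).** The results of this section are worst-case statements. The instances depend on $(\gamma,H,\mu,\sigma)$, and their dimension is a large constant. Their third derivatives grow as $\gamma\to0$ with $\gamma H$ fixed. They do not rule out an asymptotic speed-up on a fixed problem as the step size vanishes.

## 6 Conclusion

Stochastic Scaffold has a phase transition at $\gamma L=s_H$. Below it, the chain contracts and every additional client reduces the variance bound. Above it, strong convexity no longer constrains the qualitative behavior of the global iterates, and adding clients can slow mixing exponentially.

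We leave open the boundary case $\lambda=1$, the exact threshold at a fixed condition number, and the smallest dimension in which independent samples cause the transition. It would also be useful to know whether the transition occurs for standard losses, such as the logistic loss.

## A Preliminaries

We use four standard results. The first two are in Boucheron et al. (2013), and the last two are in Douc et al. (2018).

- **Efron–Stein inequality.** Let $U$ be a square-integrable vector function of independent variables. Let $U^{(i)}$ be obtained by resampling the $i$-th variable. Then $\operatorname{Var}(U)\le\frac12\sum_i\mathbb E\|U-U^{(i)}\|^2$.
- **Gaussian concentration.** If $\Gamma$ is an $A$-Lipschitz function of independent standard Gaussians, then $\mathbb P(\Gamma>\mathbb E\Gamma+x)\le e^{-x^2/(2A^2)}$.
- **Krylov–Bogoliubov theorem.** For a Feller chain, every weak limit point of $\frac1T\sum_{t<T}\mathrm{Law}(z^t)$ is stationary.
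- **Uniqueness.** A kernel with an everywhere positive Lebesgue density has at most one stationary distribution.

## B Proofs Below the Threshold

### B.1 The Energy Inequality – Proof of Lemma 4.1

Put $q=2/s_H-1\ge0$. By (2),
$$12q(q+1)=H^2-1,\qquad \omega=\frac{H+1+2q}{2H}.$$
Fix a client $c$. The shifted iterates $x_{c,h}+\frac hHu_c$ go from $\bar z$ to $z_c^+$, with increments $-\gamma g_{c,h}$. Expanding their squared norms gives
$$\|z_c^+\|^2=\|\bar z\|^2-2\gamma\sum_h\Big(\langle x_{c,h},g_{c,h}\rangle-\frac\gamma{s_H}\|g_{c,h}\|^2\Big)-\Sigma_c,\tag{6}$$
where
$$\Sigma_c=\sum_h\Big(q\|\gamma g_{c,h}\|^2+\frac{2h}H\langle u_c,\gamma g_{c,h}\rangle\Big).$$

Write $G_c=\gamma\sum_hg_{c,h}$ and $\gamma g_{c,h}=G_c/H+\tilde g_h$, so that $\sum_h\tilde g_h=0$. Then
$$\Sigma_c=\frac qH\|G_c\|^2+\frac{H-1}H\langle u_c,G_c\rangle+\sum_h\Big(q\|\tilde g_h\|^2+\frac{2h-H+1}H\langle u_c,\tilde g_h\rangle\Big).$$
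For $H\ge2$, completing the squares bounds the last sum from below by
$$-\frac{\|u_c\|^2}{4q}\cdot\frac{H^2-1}{3H}=-\frac{q+1}H\|u_c\|^2 .$$
For $H=1$ the sum vanishes, so the bound $-\frac{q+1}H\|u_c\|^2$ holds as well.

Since $z_c^+=\bar z-G_c$, we have $G_c=\bar G-u_c^+$. As $\bar u=\bar u^+=0$,
$$|G|^2\ge|u^+|^2,\qquad \frac1N\sum_c\langle u_c,G_c\rangle=-\frac1N\sum_c\langle u_c,u_c^+\rangle\ge-\frac{|u|^2+|u^+|^2}2 .$$
Therefore $\frac1N\sum_c\Sigma_c\ge(\omega-1)|u^+|^2-\omega|u|^2$. To conclude, average (6) over $c$ and use $|z^+|^2=\|\bar z^+\|^2+|u^+|^2$. ∎

### B.2 Contraction – Proof of Theorem 4.2

Since $\lambda<1$, we have $\gamma L<2$ and $\tau\mu\le\tau L\le4\sqrt3<7$.

The difference of two runs with the same samples obeys (4) with $g_{c,h}=A_{c,h}x_{c,h}$. Here $A_{c,h}$ is the average of $\nabla^2F_c^{Z_{c,h}}$ over the segment between the two local iterates. These iterates are determined before $Z_{c,h}$ is drawn, so
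$$0\preceq A_{c,h}\preceq L\,\mathrm{Id},\qquad \mathbb E[A_{c,h}\mid\text{past}]\succeq\mu\,\mathrm{Id}.$$
Let $\mathsf M:z\mapsto z^+$ be the random linear map defined by (4) with these matrices. We claim that
$$\mathbb E\|\mathsf Mz\|_\omega^2\le(1-r)\,\mathbb E\|z\|_\omega^2\tag{7}$$
for *every* square-integrable $z$ that is determined before the round. It need not be the difference of the two runs.

Let $\mathcal D=\mathbb E[x,g]$. Then $\mathbb E[g]^2\le L\mathcal D$ and $\mathbb E[x]^2\le\mathcal D/\mu$. Lemma 4.1 gives
$$\mathbb E\|z^+\|_\omega^2\le\mathbb E\|z\|_\omega^2-2\tau(1-\lambda)\mathcal D .$$
For each $h$, we have $\bar z^+=\bar x_h-\gamma\sum_{i\ge h}\bar g_i$. Averaging over $h$ yields $\|\bar z^+\|\le[x]+\tau[g]$. Also $|u^+|\le\tau[g]$. Hence
$$\mathbb E\|z^+\|_\omega^2\le2\,\mathbb E[x]^2+3\tau^2\,\mathbb E[g]^2\le\frac{2+3\tau^2L\mu}{\mu}\,\mathcal D\le\frac{146}\mu\,\mathcal D .$$
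Together, the two displays give the contraction factor $\big(1+(1-\lambda)\tau\mu/73\big)^{-1}\le1-r$. This proves (7).

By A1 and A2, $K$ preserves finiteness of second moments. By (7), it is a strict contraction for $W_2$. Banach's fixed point theorem gives $\pi$ and the stated rate. Since $\delta_zK^t\to\pi$ weakly for every $z$, there is no other stationary distribution. ∎

### B.3 Variance – Proof of Lemma 4.3 and Theorem 4.4

**Proof of Lemma 4.3.** The map $\mathsf M$ has the form
$$(\mathsf Mz)_i=\Phi_i\bar z+\Psi_i(z_i-\bar z),\qquad \Phi_i=\prod_h(\mathrm{Id}-\gamma A_{i,h}),\qquad \|\Phi_i\|\le1 .$$

To bound $\Psi_i$, apply Lemma 4.1 to two clients that both use the matrices $A_{i,h}$, with $z=(e,-e)$. Then $z^+=(\Psi_ie,-\Psi_ie)$, and
$$\omega\|\Psi_ie\|^2\le\omega\|e\|^2-2\tau(1-\lambda)[x,g],\qquad \|\Psi_ie\|^2\le\tau^2[g]^2\le7\tau[x,g].$$
Thus $\|\Psi_i\|^2\le1-\frac29(1-\lambda)$. As $r\le\frac7{80}(1-\lambda)$, it follows that
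$$\|\Psi_i\|\le\sqrt{1-r}\,\Big(1-\frac{1-\lambda}{16}\Big).$$

Write the difference of the two states at round $t$ as $e_t\mathbf 1_c+w_t$, where $e_t\mathbf 1_c$ is supported on coordinate $c$. We take $e_0=e$, $w_0=0$, and, with the matrices of round $t$,
$$e_{t+1}=\Psi_ce_t,\qquad w_{t+1}=\mathsf Mw_t+\frac1N\big((\Phi_i-\Psi_i)e_t\big)_{i\le N}.$$
The last term has $\omega$-norm at most $2\|e_t\|/N$. By (7) and Minkowski's inequality,
$$\big(\mathbb E\|w_t\|_\omega^2\big)^{1/2}\le\frac{2\|e\|}N(1-r)^{\frac{t-1}2}\sum_{j\ge0}\Big(1-\frac{1-\lambda}{16}\Big)^j\le\frac{34\,(1-r)^{t/2}}{(1-\lambda)N}\|e\| .$$
The global parameters differ by $e_t/N+\bar w_t$, and the lemma follows. ∎

**Proof of Theorem 4.4.** Start the chain from $\pi$.

*Noise along the trajectory.* Let $z_c^\star=\theta^\star-\tau\nabla f_c(\theta^\star)$. Then $z-z^\star$ obeys (4) with
$$x_{c,h}=\theta_{c,h}-\theta^\star,\qquad g_{c,h}=\nabla F_c^{Z_{c,h}}(\theta_{c,h})-\nabla f_c(\theta^\star)=A_{c,h}x_{c,h}+\epsilon_{c,h}.$$
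Here $0\preceq A_{c,h}\preceq L\,\mathrm{Id}$, and $\epsilon_{c,h}$ is the gradient noise at $\theta^\star$, which is centered and independent of $x_{c,h}$. Lemma 4.1 and stationarity give $\mathbb E[x,Ax]\le\frac\gamma{s_H}\mathbb E[g]^2$. Hence $\mathbb E[Ax]^2\le\lambda\,\mathbb E[g]^2$. By the triangle inequality and A2,
$$\big(\mathbb E[g]^2\big)^{1/2}\le\frac\sigma{1-\sqrt\lambda}\le\frac{2\sigma}{1-\lambda}.\tag{8}$$

*Resampling.* Resample $Z_{c,h}$ in round $t$. By (3), this changes $z^{t+1}$ only in coordinate $c$. The remaining local steps are nonexpansive, so the change $e$ satisfies $\mathbb E\|e\|^2\le2\gamma^2\,\mathbb E\|g_{c,h}\|^2$. The Efron–Stein inequality, Lemma 4.3 and (8) give
$$\mathbb E\operatorname{Var}(\theta^T\mid z^0)\le\frac1r\cdot\frac{35^2}{(1-\lambda)^2N^2}\cdot\gamma^2NH\cdot\frac{4\sigma^2}{(1-\lambda)^2}=\frac{C}{(1-\lambda)^5}\,\frac{\gamma\sigma^2}{N\mu}.$$
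By (7), $\operatorname{Var}(\mathbb E[\theta^T\mid z^0])\to0$ as $T\to\infty$. The law of total variance concludes the proof. ∎

## C Construction of the Supercritical Problems

Decreasing $\lambda_0$ only weakens (S), so we assume $\lambda_0\le1.1$. Set
$$s=\frac{1+\lambda_0}2\,s_H,\qquad \ell=Hs,\qquad \nu_0=\frac{\lambda_0-1}{64},$$
and take $y_h,\bar y,v,b_h,\nu$ from Lemma 5.1. For all $H\ge2$, we have $s_H\le s_2<1.657$ and $3.3<Hs_H<7$. It follows that
$$3\le\ell\le8,\qquad |1-s|^H\le0.6,\qquad \tfrac18\le\bar y\le\tfrac16,\qquad \nu_0\le\nu\le1,\qquad \tau L\ge\ell+\lambda_0-1 .\tag{9}$$

We will repeatedly meet Scaffold recursions of the form
$$x_{c,h+1}=x_{c,h}-\tfrac1H\big(j\,x_{c,h}+u_c+\psi_{c,h}\big)+\mathsf w_{c,h},\tag{10}$$
with a curvature $j\in(0,2H)$, a perturbation $\psi$ and a noise $\mathsf w$. With $a=1-j/H$, the solution is
$$x_{c,h}=a^h\bar z-\frac{1-a^h}j\,u_c+\sum_{i<h}a^{h-1-i}\Big(\mathsf w_{c,i}-\frac{\psi_{c,i}}H\Big).\tag{11}$$
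The coefficients of $\bar z$ and $u_c$ are at most $1$ in absolute value. When $\psi=\mathsf w=0$, a round multiplies the orthogonal components $\bar z$ and $u$ by
$$a^H\qquad\text{and}\qquad1-\frac{1-a^H}j .\tag{12}$$
For $j=\ell$, both multipliers are at most $0.95$ in absolute value, by (9).

### C.1 The Critical Path – Proof of Lemma 5.1 and Proposition 5.2

The recursion in Lemma 5.1 restates the definition of $b_h$, and the mean of $y_h$ is a direct summation. Let $\dot y_h=H(y_{h+1}-y_h)=(H-1-2h)/H$. Over $0\le h<H$, the mean of $\dot y_h$ is $0$ and the mean of $\dot y_h^2$ is $2\bar y$. The mean of $y_h\dot y_h$ is
$$\sum_hy_h(y_{h+1}-y_h)=-\frac12\sum_h(y_{h+1}-y_h)^2=-\frac{\bar y}H .$$
Since $\ell(b_h-y_h)=\dot y_h+v$, the left side of (5) equals
$$-\frac{\bar y}H+v\bar y+\frac{2\bar y+v^2}\ell=\frac{\bar y}\ell\Big(2-s-\frac{\ell^2\bar y}4\Big)=-\nu .$$
This proves Lemma 5.1.

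For Proposition 5.2, take $\lambda_0=\min(\lambda,1.1)$. At step $h$, give client $\pm$ the loss $\frac\ell{2\tau}(Y\mp\sqrt\eta\,b_hx)^2$ in the variables $(x,Y)$. By (9), it is $L$-smooth for small $\eta$.

In the variables $X=\sqrt\eta\,x$ and $Y$, the gradient increment of $X$ is $-\frac\eta H\ell b_h(b_hX\mp Y)$. The matrix of a round is therefore polynomial in $\eta$. At $\eta=0$ it is block triangular. Its $X$ block is averaging, and its $Y$ block has norm at most $0.95$. So $1$ is a simple eigenvalue.

The left eigenvector is $z\mapsto X$. By Lemma 5.1, the right eigenvector is $X=1$, $u^X=0$, $Y=0$, $u^Y=\pm v$, and its local paths are $\pm y_h$. By first-order perturbation of a simple eigenvalue and (5), this eigenvalue becomes $1+\nu\eta+O(\eta^2)$. It exceeds $1$ for small $\eta>0$. ∎

### C.2 The Objective Functions

Fix $V:\mathbb R^k\to\mathbb R^k$. From now on, $C$ denotes constants that depend only on $(\lambda_0,V)$. They do not depend on $H$, on $N$, or on the parameters $\rho,\eta,D$ introduced below.

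**The decoder.** For $n\in[2,\infty]$, set
$$m_h(n)=\frac1{2-1/H}\Big[\frac1n+2\Big(1-\frac1n\Big)\Big(1-\big(1-\tfrac1H\big)^h\Big)\Big].$$
Regard $m_h(n)$ and $b_h$ as functions of the real variable $h/H\in[-0.1,1.1]$. Both have derivatives of each order bounded uniformly in $H$ and $n$. The first derivative of $m$ is bounded below by a positive universal constant, and $|b|\le1$.

Multiply $b$ by a smooth cutoff equal to $1$ on $[0,1]$, and compose with $m^{-1}$. This gives a smooth function $\mathsf B:\mathbb R\to[-1,1]$ such that
$$\mathsf B(m_h(n))=b_h\qquad(0\le h<H),$$
with universally bounded support and derivatives. For $W\in\mathbb R^D$, let $\beta(W)=\mathsf B(\|W\|^2)$. The gradient and Hessian of $\beta$ are bounded independently of $D$. We take $n=N$ in Theorem 5.3, and $n=\infty$ otherwise.

**The potential.** For $X,Y\in\mathbb R^k$ and $\beta\in[-1,1]$, define $G=\frac\nu2\|X\|^2+\frac\ell2\|Y\|^2+P$, where
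$$P(X,Y,\beta)=\chi(X,Y)\Big[\frac\ell2\beta^2\|X\|^2-\ell\beta\langle X,Y\rangle+\alpha\Big\langle V(X),\frac Y{\bar y}-X\Big\rangle\Big].$$
The cutoff is $\chi(\mathbf x)=\chi_0\big(\delta\log(\|\mathbf x\|/2)\big)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Thus $\chi$ has compact support, equals $1$ on the ball of radius $2$, and satisfies
$$\|\mathbf x\|\,\|\nabla\chi\|+\|\mathbf x\|^2\,\|\nabla^2\chi\|=O(\delta).$$

Let $\mathsf Q_\beta$ be the Hessian of $\frac\nu2\|X\|^2+\frac\ell2\|Y-\beta X\|^2$. Since $\|X\|^2+\|Y\|^2\le3\|X\|^2+2\|Y-\beta X\|^2$, we have $\mathsf Q_\beta\succeq\frac{\nu_0}3\mathrm{Id}$. When $\alpha=0$, the Hessian of $G$ in $(X,Y)$ is $\chi\mathsf Q_\beta+(1-\chi)\mathsf Q_0+O(\delta)$. We can therefore fix $\delta$, and then $\alpha\in(0,1]$, depending only on $(\lambda_0,V)$, so that
$$\nabla^2_{(X,Y)}G\succeq\frac{\nu_0}4\mathrm{Id},\qquad \|\nabla^2_{YY}P\|\le\min\Big(\frac1{200},\frac{\lambda_0-1}2\Big).\tag{13}$$
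All derivatives of $P$ of order at most two are bounded by $C$.

**The problem.** Let $\rho>0$ be small and $D\ge2k$. Set
$$\eta=\frac{8\tau\mu}{\nu_0},\qquad S^2=\frac{\gamma\tau\sigma^2}2 .$$
By (S), $\eta$ is as small as we wish if $c_\star$ is small. In dimension $d=2k+D$, define
$$\theta=S\Big(\frac\rho{\sqrt\eta}X,\ \rho Y,\ W\Big),\qquad f_\pm(\theta)=\frac{S^2}\tau\Big[\frac12\|W\|^2+\rho^2\,G\big(X,\pm Y,\beta(W)\big)\Big].$$
The unit of length of $X$ is
$$R=\frac{S\rho}{\sqrt\eta}=\frac{\rho\sqrt{\nu_0}}4\,\sigma\sqrt{\gamma/\mu}.\tag{14}$$

We have $\tau\nabla^2f_\pm=\mathsf D\,\big(\operatorname{diag}(\nabla^2_{(X,Y)}G,\mathrm{Id})+O(\rho)\big)\,\mathsf D$, with $\mathsf D=\operatorname{diag}(\sqrt\eta,\pm1,1)$. By (9) and (13), for small $\rho$ and $\eta$,
$$\tau\mu\,\mathrm{Id}=\frac{\eta\nu_0}8\mathrm{Id}\preceq\tau\nabla^2f_\pm\preceq\Big(\ell+\frac{\lambda_0-1}2+C(\rho+\sqrt\eta)\Big)\mathrm{Id}\preceq\tau L\,\mathrm{Id}.$$
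So A1 holds. If $V(0)=0$, both functions are minimized at $0$.

We add independent $\mathcal N(0,\sigma^2/(2D))$ noise to coordinates of the gradient. In Theorem 5.3 only the $W$ coordinates receive noise. Otherwise all coordinates do. In both cases A2 holds.

**The recursion.** Let $\varsigma_c=\pm1$ be the type of client $c$. Put $G_c(X,Y,\beta)=G(X,\varsigma_cY,\beta)$, and define $P_c$ likewise. In the variables $(X,Y,W)$, each block follows (10), with the following data.

| Block | $j$ | $\psi_{c,h}$ | Variance of each noisy coordinate of $\mathsf w_{c,h}$ |
|---|---|---|---|
| $X$ | $\eta\nu$ | $\eta\nabla_XP_c$ | $\eta/(\rho^2HD)$ |
| $Y$ | $\ell$ | $\nabla_YP_c$ | $1/(\rho^2HD)$ |
| $W$ | $1$ | $\rho^2\,\partial_\beta P_c\,\nabla\beta$ | $1/(HD)$ |

In each block, $\psi$ is bounded and the multipliers (12) lie in $(-1,1)$. Hence the second moments of $z^t$ stay bounded from any initial state. The chain is Feller, so its time averages have stationary limit points with finite second moments.

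### C.3 Reduction to a Slow Variable

For one round, define the partial noise sums
$$n^X_{c,h}=\sum_{i<h}\mathsf w^X_{c,i},\qquad n^Y_{c,h}=\sum_{i<h}(1-s)^{h-1-i}\,\mathsf w^Y_{c,i}.$$
We also define
$$\mathsf n=[n^X]+|n^X_{\cdot,H}|+[n^Y]+|n^Y_{\cdot,H}|,\qquad \zeta=\frac1N\sum_cn^X_{c,H},\qquad \mathsf e=\big[\beta(W_{c,h})-b_h\big].$$
The number $\mathsf e\le2$ is the error of the clock. With $X$ the global iterate, set
$$\mathsf d=\min(1,\|X\|)\,\mathsf e+\mathsf n,\qquad \Theta=\|X\|+\|V(0)\| .$$
A *cold start* is a state with $\|X\|\le1$, $Y=W=0$ and zero control variates.

**Lemma C.1.** *Let $\eta$ be small. There are a $C$-Lipschitz field $\mathcal V$, equal to $\alpha V$ on the unit ball, and a function $\Delta\ge0$ of the state such that, for every realization of the noise,*
$$\Delta_{t+1}\le0.97\,\Delta_t+C(\eta\Theta_t+\mathsf d_t),\tag{15}$$
$$X^{t+1}=X^t+\eta\mathcal V(X^t)+\zeta_t+\eta\mathcal R_t,\qquad \|\mathcal R_t\|\le C(\Delta_t+\eta\Theta_t+\mathsf d_t).\tag{16}$$
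*At a cold start, $\Delta_0\le C\Theta_0$.*

**Proof.** *Step 1: stability of the $Y$ block.* Consider two runs of the $Y$ block over one round, the second without noise. Suppose that $[\psi-\psi']\le\frac1{200}[Y-Y']+I$ for some $I\ge0$. By (11) and (12),
$$[Y-Y']\le|z-z'|+[\psi-\psi']+\mathsf n,\qquad |z^+-z'^+|\le0.95|z-z'|+[\psi-\psi']+\mathsf n .$$
Consequently,
$$[Y-Y']\le2\big(|z-z'|+I+\mathsf n\big),\qquad |z^+-z'^+|\le0.96\,|z-z'|+2(I+\mathsf n).\tag{17}$$

*Step 2: the frozen system.* Given $X\in\mathbb R^k$, run the $Y$ block without noise, with $X_{c,h}\equiv X$, and with $\beta=b_h$ at step $h$. By (13) and (17), this round map is a contraction, and it is $C$-Lipschitz in $X$. Let $z^\circ(X)$ be its fixed point and $Y^\circ(X)$ the corresponding local paths. Put
$$g^\circ_{c,h}(X)=\nabla_XG_c(X,Y^\circ_{c,h},b_h),\qquad \mathcal V(X)=-\frac1{NH}\sum_{c,h}g^\circ_{c,h}(X).$$
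By (17), the maps $z^\circ$, $Y^\circ$, $g^\circ$ and $\mathcal V$ are $C$-Lipschitz in their respective norms.

Suppose $\|X\|\le1$. Since $\sum_c\varsigma_c=0$, Lemma 5.1 shows that the fixed point is
$$z_c^\circ=\varsigma_c\Big(vX-\frac\alpha{\bar y}V(X)\Big),\qquad Y^\circ_{c,h}=\varsigma_c\,y_hX .$$
These paths lie in the interior of $\{\chi=1\}$, where
$$g^\circ_{c,h}=\nu X+\ell b_h(b_h-y_h)X+\alpha\Big(\frac{y_h}{\bar y}-1\Big)\nabla V(X)^{\!\top}X-\alpha V(X).$$
By Lemma 5.1, the average over $h$ is $-\alpha V(X)$. Hence $\mathcal V=\alpha V$ on the unit ball. Since $g^\circ(0)=-\alpha V(0)$, we also have $[g^\circ]\le C\Theta$ for every $X$.

At the point $(X,Y^\circ_{c,h})$, the gradient $\nabla_{(X,Y)}P_c$ is $C\min(1,\|X\|)$-Lipschitz in $\beta$. On the unit ball this follows from the explicit paths. Elsewhere it follows from the bounds on the derivatives of $P$.

*Step 3: comparison with the actual round.* Let $g_{c,h}$ be $\nabla_XG_c$ evaluated along the actual run. Put $E=[X_{c,h}-X]$ and $\Delta^Y=|z^Y-z^\circ(X)|$. Step 1 applies with $I=C(E+\mathsf d)$, and gives
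$$[g-g^\circ]\le C(\Delta^Y+E+\mathsf d).$$
The $X$ block satisfies
$$X_{c,h}=X-\frac hHu_c^X-\frac\eta H\sum_{i<h}g_{c,i}+n^X_{c,h}.\tag{18}$$
So $E\le|u^X|+\eta[g]+\mathsf n$. For small $\eta$, we deduce
$$E\le2|u^X|+C\eta(\Theta+\Delta^Y)+C\mathsf d .$$
Using (18) at $h=H$ and (3), we get
$$\|X^+-X\|+|u^{X+}|\le2(\eta[g]+\mathsf n)\le C\eta\big(\Theta+\Delta^Y+|u^X|\big)+C\mathsf d .$$
By (17) and the Lipschitz property of $z^\circ$, there is a constant $C_1\ge1$ such that
$$\Delta^{Y+}\le(0.96+C\eta)\Delta^Y+C_1|u^X|+C(\eta\Theta+\mathsf d).$$

Define $\Delta=\Delta^Y+2C_1|u^X|$. The last two displays give (15) for small $\eta$. Averaging (18) over clients at $h=H$ gives (16), with $\|\mathcal R\|\le[g-g^\circ]$. At a cold start, $\Delta=|z^\circ(X)|\le C\Theta$. ∎

### C.4 Accuracy of the Clock

We consider either a cold start or a stationary version of the chain indexed by $t\in\mathbb Z$. In the stationary case, the terms $e^{-2t}$ and $0.97^t$ below are omitted.

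Let $\widehat W$ be the $W$ block run with the same noise and with $\psi=0$, started from zero or in its own stationary regime accordingly. Let $\hat{\mathsf e}$ be its clock error.

**Lemma C.2.** *We have $\mathsf e_t\le\hat{\mathsf e}_t+C\rho^2$ and*
$$\mathbb E\,\hat{\mathsf e}_t\le C\big(D^{-1/2}+e^{-2t}+|1/N-1/n|\big).$$

**Proof.** For $j=1$, both multipliers in (12) equal $a^H\le e^{-1}$, where $a=1-1/H$. Since $\|\psi\|\le C\rho^2$, (11) gives $[W-\widehat W]\le C\rho^2$ in every round. This proves the first claim, because $\beta$ is Lipschitz.

Let $n^W_{c,h}=\sum_{i<h}a^{h-1-i}\mathsf w^W_{c,i}$. Formula (11) reads
$$\widehat W_{c,h}=\bar{\hat z}-(1-a^h)\hat z_c+n^W_{c,h},\qquad \hat z_c^+=a^H\hat z_c+n^W_{c,H},\qquad \mathbb E\|n^W_{c,h}\|^2=\frac{1-a^{2h}}{2-1/H}.$$
So the $\hat z_c$ are independent centered Gaussian vectors, with $\mathbb E\|\hat z_c\|^2=\frac1{2-1/H}+O(e^{-2t})$. Expanding the square gives
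$$\mathbb E\|\widehat W_{c,h}\|^2=m_h(N)+O(e^{-2t}).$$
The vector $\widehat W_{c,h}$ is an isotropic Gaussian in $\mathbb R^D$, so $\operatorname{Var}\|\widehat W_{c,h}\|^2\le C/D$. The second claim follows, since $\mathsf B$ is Lipschitz and $\mathsf B(m_h(n))=b_h$. ∎

For isotropic noise, put $M=\rho^2ND$. Then the $\zeta_t$ are independent with law $\mathcal N(0,\frac\eta M\mathrm{Id})$.

Average (10) over clients in the $X$ block. The control variates cancel, and $\|\psi\|\le C\eta$. Hence
$$\|X^t\|\le C+\|O_t\|,\tag{19}$$
where $O_t$ is the sum of the past client-averaged noises $\bar{\mathsf w}^X$, discounted by $1-\eta\nu/H$ per local step. It is a centered Gaussian vector with covariance at most $\frac1{\nu M}\mathrm{Id}$. Without noise in $X$, (19) holds with $O_t=0$.

**Lemma C.3.** *With isotropic noise and $n=\infty$, we have $\|\mathcal R_t\|\le\Gamma_t$, where*
$$\Gamma_t=C(\eta+\rho^2+0.97^t)+C\sum_{i\ge0}0.97^i\big(\hat{\mathsf e}_{t-i}+\mathsf n_{t-i}+\eta\|O_{t-i}\|\big)$$
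*is a function of the noise alone. For a cold start, the sum stops at $i=t$. Moreover,*
$$\mathbb E\Gamma_t\le C\Big(\eta+\rho^2+\frac1{\rho\sqrt D}+\frac1N+0.97^t\Big),\qquad \mathbb P(\Gamma_t>\mathbb E\Gamma_t+x)\le e^{-c_0x^2M},$$
*where $c_0>0$ depends only on $(\lambda_0,V)$.*

**Proof.** Unroll (15), and insert (19) and Lemma C.2 into (16). In the stationary case, the initial term $0.97^i\Delta_{t-i}$ tends to $0$ in probability as $i\to\infty$. This gives $\|\mathcal R_t\|\le\Gamma_t$. The bound on the mean follows from Lemma C.2 and from $\mathbb E\,\mathsf n_t+\mathbb E\|O_t\|\le C/(\rho\sqrt D)$.

Let $\mathbf g^t$ be the standard Gaussian vector that generates the noise of round $t$. By the Cauchy–Schwarz inequality, for every $h\le H$,
$$|n^X_{\cdot,h}|,\ |n^Y_{\cdot,h}|,\ |n^W_{\cdot,h}|\ \le\ \|\mathbf g^t\|/\sqrt M .$$
So $\mathsf n_t$ is a $C/\sqrt M$-Lipschitz function of $(\mathbf g^i)_i$. The same holds for $\hat{\mathsf e}_t$, because $\widehat W$ depends on earlier rounds with geometric weights. It holds for $\|O_t\|$ by the covariance bound. Hence $\Gamma_t$ is $C/\sqrt M$-Lipschitz, and Gaussian concentration applies. In the stationary case, truncate the past and pass to the limit. ∎

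## D Proofs Above the Threshold

### D.1 Non-Uniqueness – Proof of Theorem 5.3

Take $k=1$, $V(X)=X$, $n=N$, and noise in $W$ only. Then $\zeta=\mathsf n=0$, $\Theta=|X|$, $\mathsf d\le|X|\mathsf e$ and $|\mathcal V(X)|\le C|X|$. Take a cold start with any $X^0\in(0,1]$.

*The sign of $X$ never changes.* While $X^t>0$, put $J_t=\Delta_t/X^t$, so that $J_0\le C$. Let $J_{\max}$ be a constant to be chosen, and suppose $J_t\le J_{\max}$. By (16),
$$\big|X^{t+1}/X^t-1\big|\le C\eta(1+J_{\max})\le0.01$$
if $\eta$ is small enough. Then $X^{t+1}>0$, and (15) gives
$$J_{t+1}\le0.98\,J_t+C_2(\eta+\mathsf e_t),\tag{20}$$
where $C_2$ does not depend on $J_{\max}$. Choose $J_{\max}$ larger than $150C_2$ and than the bound on $J_0$. As $\eta+\mathsf e_t\le3$, induction shows that $X^t>0$ and $J_t\le J_{\max}$ for all $t$, whatever the noise.

*The origin repels.* By (16) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
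$$\log\frac{X^{t+1}}{X^t}\ge\eta\Big(\alpha-C\,\mathbf 1\{X^t\ge1\}-C(J_t+\eta+\mathsf e_t)\Big).$$
By (20) and Lemma C.2,
$$\limsup_{t\to\infty}\mathbb E(J_t+\eta+\mathsf e_t)\le C\big(\eta+\rho^2+D^{-1/2}\big).$$
Choose $\rho$ and $c_\star$ small and $D$ large, so that $C\,\mathbb E(J_t+\eta+\mathsf e_t)\le\alpha/2$ for large $t$. These choices do not depend on $N$ or $H$.

Sum the inequality over $t<T$ and take expectations. Since $X^T\le C$ by (19), we obtain
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(X^t\ge1)\ge\frac\alpha{2C}.$$

*Conclusion.* Let $\pi_+$ be a limit point of the time-averaged laws. It is stationary and has a finite second moment. The sets $\{X\ge0\}$ and $\{X\ge1\}$ are closed, so $\pi_+(X\ge0)=1$ and $\pi_+(X\ge1)\ge\alpha/(2C)$. Hence $\mathbb E_{\pi_+}[\theta_{(1)}]\ge\alpha R/(2C)$, and (14) gives the stated bound.

The symmetry $(X,Y)\mapsto(-X,-Y)$ maps $\pi_+$ to a stationary distribution $\pi_-$. The subspace $\{z^X=z^Y=0\}$ is invariant, and the time averages started there give $\pi_0$. ∎

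### D.2 Arbitrary Dynamics – Proof of Theorem 5.4

Take isotropic noise and $n=\infty$. Let $R$ be as in (14), $\mathfrak h=\alpha\eta$, and $\varepsilon'=\alpha\varepsilon/2$. Choose $\rho$ and $c_\star$ small, and then $D$ and $C_\star$ large, so that $\mathbb E\Gamma_t\le\varepsilon'/2$ whenever $N,t\ge C_\star$.

If $\|X^t\|\le1$, then (16) gives
$$\|X^{t+1}-X^t-\mathfrak hV(X^t)\|\le\|\zeta_t\|+\eta\Gamma_t .$$
This exceeds $\varepsilon\mathfrak h=2\varepsilon'\eta$ only if $\Gamma_t>\varepsilon'$ or $\|\zeta_t\|>\varepsilon'\eta$. By Lemma C.3 and the Gaussian tail bound, the probability of this is at most
$$e^{-c_0\varepsilon'^2M/4}+2k\,e^{-\varepsilon'^2\eta M/(2k)} .$$
Since $M=\rho^2ND$ and $\eta=8\gamma H\mu/\nu_0$, the theorem follows after adjusting $c_\star$ and $C_\star$. ∎

### D.3 Metastability – Proof of Theorem 5.5

Take $k=1$, $V(X)=X$, $n=\infty$, and isotropic noise. Given everything except the noise of the last local step, $z^+$ is a nondegenerate Gaussian vector. So $K$ has a positive density. The stationary distribution $\pi$, which exists by Appendix C.2, is therefore unique. By uniqueness it is invariant under $(X,Y)\mapsto(-X,-Y)$. We work with the stationary chain.

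For small $\eta$, the map $X\mapsto X+\eta\mathcal V(X)$ is increasing, and it equals $(1+\alpha\eta)X$ on $[-1,1]$. So, whenever $X^t\ge0$,
$$X^{t+1}\ge(1+\alpha\eta)\min(X^t,1)+\zeta_t-\eta\Gamma_t .\tag{21}$$

Let $c_3=\min(c_0\alpha^2/256,\ \alpha/64)$. Fix $\varepsilon\in(0,\alpha/8]$ such that
$$\frac{48}\alpha\,\varepsilon^2\log\frac e\varepsilon\le\frac{c_3}2 .$$
Then choose $\rho$, $D$ and $c_\star$ so that $\mathbb E\Gamma_t\le\varepsilon/2$ for large $N$. This order of choices is legitimate because $c_3$ does not depend on $\rho$, $D$ or $\eta$. Finally, set
$$T=\Big\lceil\frac2{\alpha\eta}\log\frac e\varepsilon\Big\rceil ,$$
which does not depend on $N$.

*Step 1: leaving $\{X\ge\frac12\}$ is unlikely.* Consider the event on which $\Gamma_t\le\alpha/8$ for $0\le t<T$, and
$$\sum_{t=i}^{j-1}\zeta_t\ge-\frac18-\frac{\alpha\eta}{16}(j-i)\qquad\text{for all }0\le i<j\le T .$$
By Lemma C.3, each condition on $\Gamma_t$ fails with probability at most $e^{-c_0\alpha^2M/256}$. By the Gaussian tail bound and $(x+y)^2\ge4xy$, each condition on a sum fails with probability at most $e^{-\alpha M/64}$.

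Suppose that the event holds and $X^0\ge\frac12$. As long as $X^t\ge\frac14$, (21) gives
$$X^{t+1}\ge\min(X^t,1)+\frac{\alpha\eta}8+\zeta_t .$$
Sum this inequality from the last time $i<j$ at which $X^i\ge1$, or from $0$ if there is no such time. We obtain
$$X^j\ge\min\Big(\frac78,\ \frac38+\frac{\alpha\eta j}{16}\Big).$$
This exceeds $\frac14$, so by induction it holds for all $j\le T$. Since $\alpha\eta T\ge2$, we get $X^T\ge\frac12$. Therefore
$$\mathbb P\big(X^T<\tfrac12\le X^0\big)\le2T^2e^{-c_3M}.\tag{22}$$
By stationarity, the reverse crossing $\mathcal E=\{X^0<\frac12\le X^T\}$ has the same probability.

*Step 2: leaving the middle is much cheaper.* Let
$$\mathcal G=\big\{0\le X^0<\tfrac12\big\}\cap\big\{\Gamma_t\le\varepsilon\text{ and }\zeta_t\ge-\varepsilon\eta\text{ for }0\le t<T\big\}.$$
As $N\to\infty$, we have $\mathbb P(\mathcal G)\ge\pi(0\le X<\frac12)-o(1)$.

Add $4\varepsilon\eta/H$ to every $\mathsf w^X_{c,h}$ in rounds $0,\dots,T-1$. This increases $\zeta_t$ by $4\varepsilon\eta$. It changes $\mathsf n_t$ by at most $8\varepsilon\eta$, changes $O_t$ by at most $4\varepsilon/\nu$, and leaves $\hat{\mathsf e}_t$ unchanged. So it changes $\Gamma_t$ by at most $C\varepsilon\eta\le\varepsilon$.

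Inequality (21) holds for every realization of the noise in these rounds. On $\mathcal G$, the shifted trajectory therefore satisfies
$$X^{t+1}\ge(1+\alpha\eta)\min(X^t,1)+\varepsilon\eta .$$
It stays at or above $1$ once it gets there, and until then $X^t\ge\frac\varepsilon\alpha\big((1+\alpha\eta)^t-1\big)$. Since $(1+\alpha\eta)^T\ge e/\varepsilon$, the shifted trajectory has $X^T\ge1$. It thus belongs to $\mathcal E$.

In standard Gaussian coordinates, the shift has squared norm
$$TNH\cdot\frac{(4\varepsilon\eta/H)^2}{\eta/(\rho^2HD)}=16\,\varepsilon^2\eta\,TM\le\frac{c_3M}2 .$$
The shifted noise is independent of $z^0$, and its likelihood ratio has second moment at most $e^{c_3M/2}$. By the Cauchy–Schwarz inequality and (22),
$$\mathbb P(\mathcal G)^2\le\mathbb P(\mathcal E)\,e^{c_3M/2}\le2T^2e^{-c_3M/2}\longrightarrow0 .$$

*Step 3: conclusion.* By Step 2 and symmetry,
$$\pi\big(X\ge\tfrac12\big)=\pi\big(X\le-\tfrac12\big)\longrightarrow\tfrac12 .$$
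Hence $\operatorname{Var}_\pi(\theta)\ge R^2\,\mathbb E_\pi X^2\ge R^2/5$ for large $N$. With (14), this proves the first claim.

Let $\pi_{\rm init}=\pi(\,\cdot\mid X\ge\frac12)$, which is at most $3\pi$ for large $N$. By (22) and a union bound over blocks of $T$ rounds,
$$\pi_{\rm init}K^{jT}\big(X<\tfrac12\big)\le6jT^2e^{-c_3M},\qquad\text{whereas}\qquad\pi\big(X<\tfrac12\big)\ge\tfrac12 .$$
Take $j=\lceil e^{c_3M/2}\rceil$. For large $N$, the total variation distance at time $jT$ is at least $\frac13$. This distance is nonincreasing in time, which proves the second claim. ∎

### D.4 Relaxation Time – Proof of Corollary 5.6

*Upper bound.* Choose $\lambda=\frac12$, so that $\tau L\ge1$. Theorem 4.2 gives $T_{\rm rel}\le2/r\le320\kappa$.

*Lower bound.* Consider two identical noiseless quadratics of curvature $\mu$, or of curvature $L$. Their multipliers are given by (12), with $j=\tau\mu$ or $j=\tau L$. If $\gamma L\ge2$, then $|1-\gamma L|^H\ge1$ and $T_{\rm rel}=\infty$. So assume $\gamma L<2$, which implies $\gamma\mu\le\frac12$. Let $c_\star$ be the constant of Theorem 5.3 for $\lambda_0=1.1$. There are three cases.

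- If $\tau L\le8$, the multiplier $(1-\gamma\mu)^H\ge e^{-2\tau\mu}$ gives $T_{\rm rel}\ge\kappa/16$.
- If $\tau L>8$ and $\tau\mu>c_\star$, the second multiplier for curvature $L$ is at least $1-2/(\tau L)\ge e^{-4/(\tau L)}$. So $T_{\rm rel}\ge\tau L/4\ge c_\star\kappa/4$.
- If $\tau L>8$ and $\tau\mu\le c_\star$, then $H\ge2$ and $\lambda>8/(4\sqrt3)>1.1$, so (S) holds. A finite relaxation time would force the stationary distribution to be unique, by dominated convergence. Theorem 5.3 therefore gives $T_{\rm rel}=\infty$. ∎

**Comparison with ProxSkip.** In ProxSkip, clients communicate after each local step with probability $p$, and $u_c=\gamma\xi_c/p$. The argument of Mishchenko et al. (2022) applies as follows to the difference $(x,u)$ of two runs that share their samples and communication times.

Let $g$ be the difference of the stochastic gradients, and put $w=x-\gamma g$. The quantity $|x^+|^2+|u^+|^2$ equals $|w+(1-p)u|^2$ after a communication, and $|w-pu|^2+|u|^2$ otherwise. With $\gamma=1/L$ and $p=\kappa^{-1/2}$, A1 gives
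$$\mathbb E\big(|x^+|^2+|u^+|^2\big)=\mathbb E|w|^2+(1-p^2)|u|^2\le\Big(1-\frac1\kappa\Big)\big(|x|^2+|u|^2\big).$$
ProxSkip thus relaxes in $O(\kappa)$ local steps, that is, in $O(\sqrt\kappa)$ expected communications.
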